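\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\Buf}{\mathrm{Buf}}
\newcommand{\one}{\underline{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}

\title{On the Optimal Buffer Size of Online Multi-Queue Multi-Server Queueing Systems with a Finite Set of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much buffer an online scheduler needs in a multi-queue multi-server (MQMS) system with $N$ queues. The scheduler must carry, without loss and without extra capacity, every sequence of arrivals and channel states that a clairvoyant scheduler can carry with buffers of size $B$. The link rates belong to a fixed finite set of integers with largest element $M$, and $B\ge 3M$. We show that the answer is decided by the arithmetic of this set. If the non-zero rates lie in a geometric progression, the optimal buffer per queue is between $\Omega(BN)$ and $O(BN\log N)$. For every other rate set, including $\{0,1,2,3\}$, it is $B\exp(\Theta(\sqrt N))$. The constants depend only on the rate set. The lower bounds hold for randomized policies, and the upper bounds are attained by Maximum Weight policies with modified weights.
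\end{abstract}

\section{Introduction}
The \textit{stability region} of a queueing system tells us which long-run arrival rates can be supported. It does not tell us how much memory is needed to support them. A natural benchmark for the memory is a clairvoyant scheduler, which knows all future arrivals and channel states. This leads to the following design problem.
\begin{equation}\label{design}
\begin{array}{ll}
\texttt{Minimize:}& Q\\
\texttt{Subject to:}& \text{one online policy keeps every}\\
&\text{queue at most $Q$ on every}\\
&\text{$B$-feasible input.}
\end{array}
\end{equation}
An input is $B$-feasible if some schedule keeps every queue at most $B$ on it. Our goal is to find how the value of (\ref{design}) grows with the number $N$ of queues in a Multi-Queue Multi-Server (MQMS) system, the standard model of a wireless downlink with orthogonal subchannels and adaptive rates.

Stability under random channels goes back to Tassiulas and Ephremides \cite{TE92,TE93}. Halabian, Lambadaris and Lung \cite{HLL} described the stability region of an MQMS system with rates $\{0,1,\dots,M\}$ by finitely many inequalities, and bounded the mean backlog of the Maximum Weight (MW) policy. That bound diverges at the boundary of the region. Their key observation is that the non-zero coordinates of a facet normal are connected by ratios of rates, so that they can be written as products of $N-1$ rates. This multiplicative structure is our starting point. A recent treatment of the region through network flows with gains is given in \cite{SAV}.

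Worst-case inputs were considered in \cite{FK,AZ05,AZ06}. If all queues are always connected at the same rate, the optimal ratio between online and offline buffers is $\Theta(\log N)$ \cite{FK}. Linear bounds arise in the carpool problem \cite{Ajtai} and in the variable-processor cup game \cite{KW}, which resemble ON-OFF systems. The closest work is that of Andrews and Zhang. They showed that with an infinite rate set there may be no stable online policy \cite{AZ05}. For finite rate sets they showed that MW can build queues exponential in $N$, and they gave a tracking policy with quadratic queues \cite{AZ06}. Their inputs must balance arrivals and service within windows of a fixed length. Such inputs are $B$-feasible with $B$ proportional to that length, but a $B$-feasible input need not balance within any fixed window. Sample-path bounds for MW with a fixed set of service vectors appear in \cite{STG}. Invariant convex sets also bound general greedy dynamics \cite{BL,Cz,Harks}, with size estimates that are exponential in the dimension.

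In this paper, we prove the following dichotomy for every fixed finite set of integer rates, every number of servers and every $B\ge 3M$, where $M$ is the largest rate.
\begin{itemize}
\item If the non-zero rates lie in a geometric progression, the value of (\ref{design}) is between $\Omega(BN)$ and $O(BN\log N)$.
\item Otherwise, the value of (\ref{design}) is $B\exp(\Theta(\sqrt N))$.
\end{itemize}
In the model of \cite{HLL} the transition occurs between $M=2$ and $M=3$. For $M=3$, inputs that need only nine packets of buffer offline force every online policy to use $\exp(\Omega(\sqrt N))$. Thus the polynomial guarantee of \cite{AZ06} cannot be extended to $B$-feasible inputs, and yet exponential growth can always be avoided. To our knowledge, neither a superpolynomial lower bound for all policies nor a subexponential upper bound was known for (\ref{design}) with general finite rate sets.

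The square root has the following origin. Think of a facet normal as a vector of prices. Cheap queues can be reused many times to emulate new exchange ratios between expensive queues. With $l$ price levels one can emulate $2^l$ ratios, provided that consecutive levels are separated by about $l$ queues. Our upper bound shows that there is no substantially more economical way to defeat an online policy.

Section \ref{model} fixes the model. Section \ref{back} defines the buffer requirement and recalls a result from number theory. Section \ref{main} proves the necessary buffer sizes, then the sufficient ones, and then gives consequences for unknown $B$ and for stationary inputs. Section \ref{conc} concludes.

\section{Model Description}\label{model}
We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\e_n$ for a unit vector and $\one$ for the all-ones vector. Inequalities between vectors, and the operations $(\cdot)^+$, $\exp$ and $\log$, act on each coordinate.

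The model is that of \cite{HLL}, with a general rate set and no statistical assumptions. There are $N\ge2$ queues and $K$ servers. Let $\mathcal R$ be a non-empty finite set of positive integers and $M=\max\mathcal R$. \textit{All constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\mathcal R$.} In slot $t$, the link from queue $n$ to server $k$ has rate $C_{n,k}(t)\in\mathcal R\cup\{0\}$. Each server is allocated to one queue, and $\mu_n(t)$ is the total rate allocated to queue $n$. The arrivals $A(t)\in\Z_+^N$ join at the end of the slot. Hence $X(0)=0$ and
\begin{equation}\label{evol}
X(t)=\big(X(t-1)-\mu(t)\big)^++A(t).
\end{equation}
An \textit{input} is a finite or infinite sequence of pairs $(C(t),A(t))$. An \textit{online policy} allocates the servers in slot $t$ knowing only $C(t)$ and the earlier slots.

It is enough to treat $K=1$. A slot with $K$ servers can be split into $K$ slots with one server, with all arrivals in the last of them, and this does not change the largest queue length of any schedule. Conversely, we obtain one server by disconnecting the others. From now on $K=1$, the rate of queue $n$ is $C_n(t)$, and the letter $k$ is free for other uses.

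\section{Background}\label{back}
\subsection{Buffer Requirement}
\begin{defin}
An input is \textit{$B$-feasible} if some sequence of allocations gives queue lengths $X^*(t)\le B\one$ for all $t$. We denote by $\Buf(N,B)$ the least $Q$ such that some deterministic online policy keeps $X(t)\le Q\one$ at all times on all $B$-feasible inputs.
\end{defin}

\subsection{Ratios of Rates}
Let $G=\{\log(c/c'):c,c'\in\mathcal R\}$, and let $\Gamma\subset\R$ be the additive group that $G$ generates. The \textit{length} $\ell(g)$ of $g\in\Gamma$ is the least number of elements of $G$, with repetition, whose sum is $g$. At most $(L+1)^{|G|}$ elements have length at most $L$.

\begin{defin}
The set $\mathcal R$ is \textit{geometric} if there is a real $r>1$ such that every ratio of two rates in $\mathcal R$ is an integer power of $r$.
\end{defin}

\textit{Example:} The sets $\{1\}$, $\{1,2\}$, $\{1,2,4,16\}$ and $\{4,6,9\}$ are geometric. The set $\{1,\dots,M\}$ is not geometric if $M\ge3$.

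If $\mathcal R$ is not geometric, two non-zero elements of $G$ are incommensurable. Hence there are ratios of rates $r,s>1$ such that $r^i\ne s^j$ for all integer pairs $(i,j)\neq(0,0)$.

\textit{Baker's Theorem} \cite[Theorem 3.1]{Baker}: For fixed positive rationals $r_1,\dots,r_d$ there is $\kappa>0$ such that, for all integers $a_1,\dots,a_d$, the number $\sum_i a_i\log r_i$ is zero or has absolute value at least $\max(2,|a_1|,\dots,|a_d|)^{-\kappa}$.

Applied to the ratios of rates, this gives $\kappa=\kappa(\mathcal R)>0$ with
\begin{equation}\label{baker}
|g|\ge(2\ell(g))^{-\kappa}\qquad\text{for all } g\in\Gamma\setminus\{0\}.
\end{equation}

\section{Necessary and Sufficient Buffer Sizes for the MQMS System}\label{main}
\subsection{Necessary Buffer Size}
Throughout this subsection $B\ge3M$. We fix a possibly randomized online policy and a number $Q$ such that $\E[X(t)]\le Q\one$ at all times on every $B$-feasible input.

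We describe hard inputs by moving tokens, which stand for free space in the offline buffers.

\begin{defin}
A \textit{program} is a finite sequence of states $(y,\alpha)$, where $y\in\{0,\dots,2M\}^N$ counts tokens and $\alpha\in\R_+^N$ gives their prices. Each step is one of the following.
\begin{itemize}
\item A \textit{trade} removes $c$ tokens from queue $i$ and adds $c'$ tokens to queue $j\ne i$, where $c,c'\in\mathcal R$ and $c\alpha_i=c'\alpha_j$.
\item A \textit{discard} removes tokens.
\item A \textit{repricing} replaces $\alpha$ by some $\alpha'$.
\end{itemize}
The \textit{variation} of the program is the sum of $\|\alpha'-\alpha\|_1$ over its repricings. The \textit{value} of a set of tokens is the sum of their prices.
\end{defin}

The first lemma shows that each exchange ratio that a program can emulate forces a bend in a certain convex function. A related principle for vector balancing is due to B\'ar\'any \cite{Barany}.

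\begin{lem}\label{bend}
Let $p,q\in\R_+^N$, $q\neq0$, $\delta>0$, and let $\theta_1,\dots,\theta_J$ be at mutual distance at least $2\delta$. Suppose that for each $\theta\in\{\theta_1,\dots,\theta_J\}$ there is a program of variation at most $\nu$ from some state $(y,p+\theta q)$ to a state $(y',p+\theta q)$ with
\begin{equation}\label{gain}
\big(p+(\theta+\delta)q\big)\cdot(y'-y)\ge\zeta\delta .
\end{equation}
Then, with $\sigma=\lfloor B/(3M)\rfloor$,
\begin{equation}\label{Qbound}
Q\ge\frac{\sigma J\zeta}{\|q\|_1+2J\nu/\delta}.
\end{equation}
\end{lem}
\begin{IEEEproof}
For real $\theta$, let $\phi(\theta)$ be the supremum of $(p+\theta q)\cdot\E[X]$, where $X$ is the queue vector at the end of a finite $B$-feasible input. The function $\phi$ is convex, with slopes in $[0,Q\|q\|_1]$. Fix one of the given $\theta$, put $\alpha=p+\theta q$, and extend an arbitrary finite $B$-feasible input in three phases. Note that $B-2M\sigma\ge M$.

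\textit{Phase 1.} For each $n$, use $\sigma y_n$ slots in which only queue $n$ is connected, its rate is $M$, and it receives $M-1$ packets. The offline schedule reaches $X^*\le B\one-\sigma y$. The online vector decreases by at most $\sigma y$.

\textit{Phase 2.} Follow the program. For a trade of $c$ tokens at $i$ for $c'$ tokens at $j$, use $\sigma$ slots in which $C_i=c$, $C_j=c'$, all other rates are zero, and the only arrivals are $c$ packets at $i$. Other steps use no slots.

Two offline schedules are feasible. The one that always serves $i$ preserves $X^*\le B\one-\sigma y$. The one that always serves $j$ has $X^*\le B\one-\sigma\tilde y$ after each step, where $\tilde y$ is the current token vector. It ends with $X^*\le B\one-\sigma y'$.

At the current prices, the arrivals in each slot are worth as much as either service. So the value of the online backlog cannot decrease in a slot. Repricings lower its expectation by at most $Q\nu$ in total. If $\bar x_0$ and $\bar x$ are the expected online vectors before Phase 1 and after Phase 2, then
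\[
\alpha\cdot(\bar x+\sigma y)\ge\alpha\cdot\bar x_0-Q\nu .
\]

\textit{Phase 3.} Use one slot with all rates zero and with arrivals either $\sigma y$ or $\sigma y'$. Both inputs are $B$-feasible. Therefore
\begin{align*}
&\phi(\theta+\delta)+\phi(\theta-\delta)\\
&\quad\ge(\alpha+\delta q)\cdot(\bar x+\sigma y')+(\alpha-\delta q)\cdot(\bar x+\sigma y)\\
&\quad\ge2\alpha\cdot\bar x_0-2Q\nu+\sigma\zeta\delta .
\end{align*}
Take the supremum over the initial input. The chord slope of $\phi$ on $[\theta,\theta+\delta]$ then exceeds that on $[\theta-\delta,\theta]$ by at least $\sigma\zeta-2Q\nu/\delta$. The $J$ intervals $[\theta-\delta,\theta+\delta]$ have disjoint interiors, so these increases sum to at most $Q\|q\|_1$. This is (\ref{Qbound}).
\end{IEEEproof}

Suppose now that $\mathcal R$ is not geometric. Take $r,s$ as in Section \ref{back}, with $r=c_2/c_1$ and $c_1,c_2\in\mathcal R$. Define $\theta_0=1$ and
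\[
\theta_{a+1}=\begin{cases}\theta_a/r&\text{if }\theta_a\ge r,\\ s\theta_a&\text{otherwise.}\end{cases}
\]
These numbers are distinct and lie in $[1,M^2]$. By (\ref{baker}),
\begin{equation}\label{sep}
|\theta_a-\theta_{a'}|\ge(2J)^{-\kappa}\qquad(0\le a<a'\le J).
\end{equation}

To store many tokens in small buffers, we use a counter in the rational base $r$, as in \cite{AFS}. Fix $k$ with $\Lambda:=r^k\ge2M^3$. A \textit{counter of unit price $\pi$} consists of $k+1$ queues, called cells, with prices $\pi,\pi r,\dots,\pi r^k$. A \textit{carry} trades $c_2$ tokens in one cell for $c_1$ tokens in the next. Tokens enter the first cell in batches of at most $M$. After each batch we carry until no carry is possible, always using the highest possible cell.

The number of carries out of a cell depends only on the total that it has received. So the resulting configuration depends only on the number $n$ of inserted tokens, which we call the \textit{content}. If $n\le\Lambda$, the last cell holds at most one token and no cell ever holds more than $2M$. Carries are reversible, so a batch can also be withdrawn from the first cell. A counter thus acts as a single queue of price $\pi$ with room for $\lfloor\Lambda\rfloor$ tokens.

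The next lemma reuses counters recursively, in the spirit of \cite{Savitch,Lipton}.

\begin{lem}\label{transfer}
Let $l\ge0$ and $0\le a'-a\le2^l$. Let $P$ and $P'$ be counters of unit prices $\theta_a\Lambda^l$ and $\theta_{a'}\Lambda^l$. Suppose that $P$ holds value at most $\Lambda^{l+1}$ and that $P'$ is empty. There is a program that empties $P$ into $P'$ without repricing them, such that the discarded value plus the variation is $O(4^l\Lambda^l)$. It uses at most $5(k+1)l$ other queues, which are empty and have price zero at its start and end. It reprices only empty queues.
\end{lem}
\begin{IEEEproof}
We construct the program by induction, with discarded value plus variation at most $\gamma_l\Lambda^l$. For $l=0$ the ratio of the unit prices is $1$, $1/r$ or $s$. We trade directly while possible and discard the remainder. This gives $\gamma_0\le M^3$.

For $l\ge1$, choose $a''\in[a,a']$ within $2^{l-1}$ of both $a$ and $a'$. Set up counters $S_1,S_2,S_3$ of unit prices
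\[
\theta_a\Lambda^{l-1},\qquad\theta_{a''}\Lambda^{l-1},\qquad\theta_{a'}\Lambda^{l-1}.
\]
Join $P$ to $S_1$ by a chain of $k-1$ queues along which the unit price falls by the factor $r$ at each step. Join $S_3$ to $P'$ by a similar rising chain. Setting all these prices, and erasing them at the end, has variation $O(\Lambda^l)$.

To \textit{pump} along a chain means to repeat the available forward trade that is closest to the destination. A queue of the chain then never holds more than $2M$ tokens. Repeat the following round.
\begin{enumerate}
\item Pump from $P$ until $S_1$ holds value at least $\Lambda^l/2$. If pumping stalls earlier, stop the repetition.
\item By induction, empty $S_1$ into $S_2$, and then $S_2$ into $S_3$. All these calls use the same auxiliary queues.
\item Pump from $S_3$ towards $P'$ until pumping stalls, and discard what remains in $S_3$.
\end{enumerate}
Finally, discard all tokens of this construction outside $P'$.

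One trade adds at most $M^3\Lambda^{l-1}\le\Lambda^l/2$ to the value in $S_1$. So this value is at most $\Lambda^l$, as the induction requires. Value is never created, so no counter exceeds its capacity and there are at most $2\Lambda$ complete rounds. Step 3 discards value $O(\Lambda^{l-1})$ per round, and the final discard has value $O(\Lambda^l)$. Hence we can take $\gamma_l=4\gamma_{l-1}+O(1)$, which gives $\gamma_l=O(4^l)$.
\end{IEEEproof}

\begin{theor}\label{lower}
Let $B\ge3M$. Suppose that a possibly randomized online policy has $\E[X(t)]\le Q\one$ at all times on every $B$-feasible input. Then $Q\ge\lfloor N/2\rfloor B/6$. If $\mathcal R$ is not geometric and $N$ is large enough in terms of $\mathcal R$, then
\[
Q\ge B\exp\big(\Omega(\sqrt N)\big).
\]
\end{theor}
\begin{IEEEproof}
Note that $\sigma\ge B/(6M)$. Let $n=\lfloor N/2\rfloor$. For $1\le i,j\le n$ put $p_i=i$, $q_i=1$ and $p_{n+j}=(j+1)n$, and set all other entries to zero. The $n^2$ numbers $\theta=(j+1)n-i$ are distinct positive integers. At prices $p+\theta q$, we can trade $M$ tokens at queue $n+j$ for $M$ tokens at queue $i$. Lemma \ref{bend} with $\delta=1/2$, $\nu=0$ and $\zeta=M$ gives the first bound.

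For the second bound let $l\ge1$, $J=2^l$ and $\delta=(2J)^{-\kappa}/2$. Apply Lemma \ref{transfer} with $a=0$, each $a'\in\{1,\dots,J\}$, and content $\lfloor\Lambda\rfloor$ in $P$. Divide all prices by $\Lambda^{l+1}$. The initial and final prices are then $p+\theta_{a'}q$, where $p$ and $q$ are fixed vectors supported on $P$ and $P'$, and $\|q\|_1\le r/(r-1)\le M$. The discarded value and the variation are $O(4^l/\Lambda)$. With a suitable $k=O(l)$, both are at most $\nu:=\delta/(8M^2J)$.

The initial value is at least $1/2$, so the final value in $P'$ is at least $1/4$. Thus $q\cdot(y'-y)\ge1/(4M^2)$, and (\ref{gain}) holds with $\zeta=1/(8M^2)$. By (\ref{sep}) and Lemma \ref{bend}, $Q=\Omega(2^lB)$. The programs use $O(kl)=O(l^2)$ queues, so we may take $l=\Omega(\sqrt N)$.
\end{IEEEproof}

\subsection{A Maximum Weight Policy with Modified Weights}
We control the difference $X-X^*$ by a potential function. The policy knows this difference only up to an error of order $B$. We therefore need a potential whose subgradients at nearby points never disagree about which queue to serve.

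\begin{defin}
Vectors $\alpha,\beta\in\R_+^N$ are \textit{compatible} if there are no queues $i,j$ and rates $c,c'\in\mathcal R$ with
\begin{equation}\label{cross}
c\alpha_i<c'\alpha_j\quad\text{and}\quad c\beta_i>c'\beta_j .
\end{equation}
A \textit{$D$-potential} is a convex non-decreasing function $F:\R^N\to\R$ with $F(z^+)=F(z)$, together with a subgradient $a(z)\ge0$ at each $z$, such that $a(z)$ and $a(z')$ are compatible whenever $\|z-z'\|\le D$. We write $\mathcal Z_D=\{z:F(z)\le F(0)\}$.
\end{defin}

Let $B\ge M$ and let $F$ be a $3B$-potential. For each $x$, fix a point $\widehat a(x)$ in the relative interior of the convex hull of
\[
\mathcal A(x)=\{a(z):z\in x+[-2B,B]^N\}.
\]
In slot $t$, our policy serves any queue in
\begin{equation}\label{policy}
\arg\max_n\ \widehat a_n(X(t-1))\,C_n(t).
\end{equation}

\begin{lem}\label{descent}
Let $X$ follow (\ref{policy}) and let $X^*$ follow any schedule on the same input. Then $F(X-X^*)$ does not increase in any slot $t$ with $X^*(t-1)\le B\one$.
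\end{lem}
\begin{IEEEproof}
Let $i$ be the served queue and $j$ any queue. By compatibility, the linear form $C_i\alpha_i-C_j\alpha_j$ does not take both signs on $\mathcal A(X(t-1))$. It is non-negative at a relative interior point of the convex hull, so it is non-negative on the whole set.

Put $Z=X(t-1)-X^*(t-1)$ and $Y=Z-\mu(t)+\mu^*(t)$. Then $a(Y)\in\mathcal A(X(t-1))$, and hence
\[
F(Y)\le F(Z)+a(Y)\cdot(\mu^*(t)-\mu(t))\le F(Z).
\]
By (\ref{evol}) we have $X(t)-X^*(t)\le Y^+$, and $F(Y^+)=F(Y)$.
\end{IEEEproof}

On a $B$-feasible input we thus have $X(t)-X^*(t)\in\mathcal Z_{3B}$ for all $t$. It remains to construct potentials for which the coordinates on $\mathcal Z_D$ have a small upper bound.

\subsection{Sufficient Buffer Size for Geometric Rate Sets}
Let every ratio of rates be a power of $r>1$. Put $L=\lceil\log_r(NM)\rceil$ and $w=8D/(1-1/r)$, and define
\begin{align*}
h(\alpha)&=w\sum_{n\ne n'}\sum_{m=0}^{L}\max(\alpha_n,r^{-m}\alpha_{n'}),\\
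F(z)&=\max\{\alpha\cdot z-h(\alpha):\alpha\ge0,\ \|\alpha\|_1\le1\}.
\end{align*}
The first sum is over ordered pairs. Up to scale, $h$ is itself the support function of an MQMS stability region. The proof below is an uncrossing argument.

\begin{lem}\label{geom}
This $F$ is a $D$-potential, and all coordinates on $\mathcal Z_D$ are at most $O(DN\log N)$.
\end{lem}
\begin{IEEEproof}
The function $F$ is convex, non-decreasing and $1$-Lipschitz, with $F(0)=0$. Since $h$ is non-decreasing, $F(z^+)=F(z)$. On $\mathcal Z_D$ we have $z_n\le h(\e_n)=O(DN\log N)$.

If $F(z)=0$, take $a(z)=0$, which is compatible with every vector. Otherwise take a maximizer $a(z)$ that is a vertex of the subdivision of $\{\alpha\ge0,\|\alpha\|_1=1\}$ by the hyperplanes $\alpha_n=r^{-m}\alpha_{n'}$. Its positive coordinates are connected by such equations, like those of the facet normals in \cite{HLL}. So their ratios are powers of $r$.

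Suppose that $\|z-z'\|\le D$ and that $\alpha=a(z)$ and $\beta=a(z')$ satisfy (\ref{cross}). Put $x=z-F(z)\one$ and $y=z'-F(z')\one$. Then $\|x-y\|\le2D$. Moreover, $\alpha\cdot x=h(\alpha)$ and $\beta\cdot y=h(\beta)$, while $\gamma\cdot x\le h(\gamma)$ and $\gamma\cdot y\le h(\gamma)$ for all $\gamma\ge0$. These relations are homogeneous. Rescale $\alpha$ and $\beta$ so that their positive entries are powers of $r$ and $c\beta_i=c'\alpha_j$. Then
\[
i\in P^+=\{n:\beta_n>\alpha_n\},\quad j\in P^-=\{n:\beta_n<\alpha_n\}.
\]
Let $I_n$ be the interval between $\alpha_n$ and $\beta_n$, and let $p_n$ be its upper end. For $n\in P^+\cup P^-$, the set $V_n=\{v\in\Z:[r^{v-1},r^v]\subseteq I_n\}$ consists of consecutive integers and has maximum $\log_rp_n$. With $|\cdot|$ denoting the length of an interval, put
\[
\Delta(n,n')=\sum_{m=0}^L\big(|I_n\cap r^{-m}I_{n'}|+|I_{n'}\cap r^{-m}I_n|\big).
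\]
This is positive exactly when $V_n$ and $V_{n'}$ are at distance at most $L$. In that case call $n$ and $n'$ adjacent. Let $U^+$ be the component of $i$ in $P^+$, and $U^-$ that of $j$ in $P^-$. By symmetry, assume $\max_{U^+}p_n\le\max_{U^-}p_n$.

Exchange the entries of $\alpha$ and $\beta$ on $U^+$ to obtain $\alpha'$ and $\beta'$. For $s\le s'$ and $t\le t'$, the length of $[s,s']\cap[t,t']$ equals
\[
\max(s,t')+\max(s',t)-\max(s,t)-\max(s',t').
\]
No queue in $P^+\setminus U^+$ is adjacent to $U^+$. Therefore
\begin{align}
w\sum_{n\in U^+}\sum_{n'\in P^-}\Delta(n,n')&=h(\alpha)+h(\beta)-h(\alpha')-h(\beta')\notag\\
&\le\sum_{n\in U^+}(\beta_n-\alpha_n)(y_n-x_n)\notag\\
&\le2D\sum_{n\in U^+}p_n.\label{uncross}
\end{align}

Call $n\in U^+$ large if $p_n\ge r^{-L}p_j$. Since $p_j\le Mp_i$, queue $i$ is large, and the queues that are not large contribute at most $Nr^{-L}Mp_i\le p_i$ to $\sum_{U^+}p_n$. So the large queues contribute at least half of this sum.

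Let $n$ be large and $p_n=r^v$. Consecutive elements of $\bigcup_{n'\in U^-}V_{n'}$ differ by at most $L$. This union has an element that is at least $v$, and it contains $\log_rp_j\le v+L$. Hence it meets $[v,v+L]$, and $\Delta(n,n')\ge(1-1/r)p_n$ for some $n'\in U^-$. The left side of (\ref{uncross}) is thus at least $4D\sum_{U^+}p_n$, a contradiction.
\end{IEEEproof}

\begin{theor}\label{uppergeom}
If $\mathcal R$ is geometric and $B\ge M$, a policy of the form (\ref{policy}) keeps every queue at most $O(BN\log N)$ on every $B$-feasible input.
\end{theor}

This follows from Lemmas \ref{descent} and \ref{geom}.

\subsection{Sufficient Buffer Size for Arbitrary Rate Sets}
For general $\mathcal R$, the potential must also account for the emulated ratios of Lemma \ref{transfer}. We add a term for each ratio that may be emulated. The main point is that labels of length $e^{O(\sqrt N)}$ suffice.

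We work with the \textit{levels} $u=\log\alpha\in\R^N$ and the parameters
\begin{gather*}
k=\lceil\sqrt N\rceil,\qquad\rho=2+\log M,\qquad H=(k+5)\rho,\\
L^*=N^2e^{10N/k},\qquad\epsilon=(4NL^*)^{-\kappa}/(10N^2).
\end{gather*}
Each of $e^H$, $L^*$ and $1/\epsilon$ is $e^{O(\sqrt N)}$. By (\ref{baker}),
\begin{equation}\label{rigid}
\ell(g)\le2NL^*\ \text{ and }\ |g|<10N^2\epsilon\quad\Longrightarrow\quad g=0.
\end{equation}
For $m\in\Z$, let $n_m(u)$ be the number of queues with $|u_n-mH|\le2H$. Define the length budget
\[
L_m(u)=N^2\exp\Big(\frac2k\sum_n\min\big\{5,(m+2-u_n/H)^+\big\}\Big).
\]
It is at most $L^*$, it equals $N^2$ for all sufficiently negative $m$, and
\begin{equation}\label{budget}
L_{m+1}(u)\ge\big(1+2n_m(u)/k\big)L_m(u).
\end{equation}
Also, $L_m(u')\le2L_m(u)$ if $\|u'-u\|\le(N+1)\epsilon$.

Queues $i,j$ are \textit{$L$-linked} at $u$ if $|u_i-u_j-g|\le\epsilon$ for some $g\in\Gamma$ with $\ell(g)\le L$. \textit{Layer $m$} consists of the queues with $|u_i-mH|\le2\rho$. A queue in layer $m$ is \textit{heavy} if it is $N$-linked to at least $k$ queues $n$, itself allowed, with $|u_n-mH|\le H$.

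The graph $\mathcal G_m(u)$ joins two queues of layer $m$ if they are $N$-linked, or if both are heavy and they are $L_m(u)$-linked. Let $\mathcal G_m^\tau(u)$ be the union of the graphs $\mathcal G_m(u')$ over $\|u'-u\|\le\tau\epsilon$.

A \textit{term} $\omega$ has an ordered pair of distinct ends $i,j$ and a label $g\in\Gamma$. There are two kinds.
\begin{itemize}
\item A \textit{basic} term $(i,j,g)$ has $g\in G$. It is \textit{required} at every $u$.
\item A \textit{shortcut} $(i,j,g,m,\tau)$ has $\ell(g)\le L^*$, $|g|\le\rho+1$, an \textit{index} $m\in\Z$, and $\tau\in\{0,\dots,N\}$. Put $\theta_{m,\tau}=mH+\tau\epsilon$. The shortcut is \textit{required} at $u$ if $u_i,u_j\in[\theta_{m,\tau},\theta_{m,\tau}+\rho]$ and $i,j$ are connected by a path in $\mathcal G_m^\tau(u)$.
\end{itemize}

Take the open $\epsilon/2$-neighbourhood of the set where $\omega$ is required. Convolve its indicator, in each coordinate, with a fixed smooth density rescaled to have support in $(-\epsilon/2,\epsilon/2)$. This gives a smooth function $\chi_\omega:\R^N\to[0,1]$ that equals $1$ wherever $\omega$ is required. Its first and second partial derivatives are $O(\epsilon^{-2})$. Call $\omega$ \textit{active} at $u$ if $\chi_\omega(u)>0$. It is then required at some point within distance less than $\epsilon$ of $u$. A shortcut $(i,j,g,m,\tau)$ has two properties.

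\begin{itemize}
\item[(S1)] If it is active at $u$, then $u_i,u_j\in(\theta_{m,\tau}-\epsilon,\theta_{m,\tau}+\rho+\epsilon)$. In particular, $i$ and $j$ lie in layer $m$. They are connected in $\mathcal G_m^{\tau+1}(u)$.
\item[(S2)] $\partial_n\chi_\omega(u)=0$ whenever $|u_n-mH|>4H$.
\end{itemize}
Property (S2) holds because $\mathcal G_m(u)$ does not change when $u_n$ moves within either half-line $|u_n-mH|\ge3H$.

A \textit{step} at $u$ traverses an active term with $|u_i-u_j-g|\le\epsilon$. It goes from $i$ to $j$ with label $g$, or from $j$ to $i$ with label $-g$.

\begin{lem}\label{length}
If a simple path of steps at $u$ uses no shortcut of index $m$ or more, the sum $g$ of its labels has $\ell(g)\le L_m(u)$.
\end{lem}
\begin{IEEEproof}
Call a pair of queues \textit{short} if it is $N$-linked at some $u'$ with $\|u'-u\|\le(N+1)\epsilon$. Call the components of the graph of short pairs \textit{clusters}. By (S1), the ends $i,j$ of the given path are connected by short pairs and edges of the graphs $\mathcal G_{m'}^{N+1}(u)$ with $m'<m$. Choose such a connection that is a simple path, never re-enters a cluster, and uses only short pairs inside clusters.

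An edge of $\mathcal G_{m'}^{N+1}(u)$ between two clusters has ends that are heavy at some nearby $u'$. So the cluster it enters contains at least $k$ of the queues counted by $n_{m'}(u)$. Our connection therefore uses at most $n_{m'}(u)/k$ such edges. Each is witnessed by an element of $\Gamma$ of length at most $2L_{m'}(u)$, and each short pair by one of length at most $N$. By (\ref{budget}), the sum $g'$ of the witnesses has
\[
\ell(g')\le N^2+\sum_{m'<m}\frac{2n_{m'}(u)}{k}L_{m'}(u)\le L_m(u).
\]
We have $|u_i-u_j-g'|\le N(2N+3)\epsilon$ and $|u_i-u_j-g|\le N\epsilon$. Also $\ell(g)\le NL^*$. Now (\ref{rigid}) gives $g=g'$.
\end{IEEEproof}

For a term with ends $i,j$ and label $g$, let $d_\omega=\e_i-e^g\e_j$. For $\alpha>0$ define the locally finite sum
\[
\psi(\alpha)=\sum_\omega\chi_\omega(\log\alpha)\,|d_\omega\cdot\alpha| .
\]
Given numbers $s_\omega\in[-1,1]$, define $\xi(u,s)\in\R^N$ by
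\[
\xi_n(u,s)=\sum_\omega\Big(\chi_\omega(u)s_\omega d_{\omega,n}+e^{-u_n}\partial_n\chi_\omega(u)\,|d_\omega\cdot e^u|\Big).
\]
This is the gradient of $\psi$ when the $s_\omega$ are the signs of the $d_\omega\cdot e^u$ and none of these vanishes.

Near any point, at most $N^2(N+2)(L^*+1)^{|G|}$ terms contribute. Where $\partial_n\chi_\omega\ne0$, properties (S1) and (S2) place $u_n$ within $5H$ of the levels of both ends of $\omega$. There, $e^{-u_n}|d_\omega\cdot e^u|$ and its local Lipschitz constant are $e^{O(H)}$. Consequently there is $\Xi=e^{O(\sqrt N)}$ such that, for all $u,v,s$,
\begin{equation}\label{lip}
\|\xi(u,s)\|\le\Xi,\qquad\|\xi(u,s)-\xi(v,s)\|\le\Xi\|u-v\|.
\end{equation}
Put $w=2DNe^{3H}$ and $W=2w\Xi+4D/\epsilon$, so that $W=De^{O(\sqrt N)}$. Define
\[
\Phi(x)=\max_{\alpha>0}\Big\{\alpha\cdot x-W\sum_n\alpha_n(\log\alpha_n-1)-w\psi(\alpha)\Big\}.
\]
By (\ref{lip}), the objective increases in $\alpha_n$ when $\log\alpha_n<x_n/W-1/2$ and decreases when $\log\alpha_n>x_n/W+1/2$. So the maximum is attained, and each maximizer $e^u$ satisfies
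\begin{equation}\label{near}
\|u-x/W\|\le1/2 .
\end{equation}
The function $\Phi$ is convex and non-decreasing, and each maximizer is a subgradient. This does not require $\psi$ to be convex.

Call $(u,s)$ an \textit{equilibrium for $x$} if $s_\omega$ is the sign of $d_\omega\cdot e^u$ whenever the latter is non-zero, and
\begin{equation}\label{equil}
x=Wu+w\,\xi(u,s).
\end{equation}
Every maximizer gives an equilibrium. Indeed, to first order at $e^u$, the function $\psi(\alpha)$ equals the convex function $\sum_\omega\chi_\omega(u)|d_\omega\cdot\alpha|$ plus an affine function. Then (\ref{equil}) is the optimality condition of a concave maximization.

\begin{lem}\label{nocross}
If $(u,s)$ and $(v,s')$ are equilibria for $x$ and $y$, and $\|x-y\|\le D$, then $\alpha=e^u$ and $\beta=e^v$ are compatible.
\end{lem}
\begin{IEEEproof}
\textit{Part 1: a flow with gains.} Put $\delta=v-u$. Subtracting the two equations (\ref{equil}) gives
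\begin{equation}\label{diff}
y-x=W\delta+w\big(\xi(v,s')-\xi(u,s')\big)+f,
\end{equation}
where $f=w\sum_\omega\chi_\omega(u)(s'_\omega-s_\omega)d_\omega$. For each non-zero summand, draw an arc in the direction of $\omega$ if $s'_\omega>s_\omega$. Otherwise draw the reverse arc and negate its label. An arc $i\to j$ with label $g$ contributes $\varphi\,(\e_i-e^g\e_j)$ to $f$, for some flow $\varphi>0$. The sign conditions give
\begin{equation}\label{arc}
u_i-u_j\le g\le v_i-v_j .
\end{equation}
In particular $\delta_i\ge\delta_j$, $\beta_i\ge e^g\beta_j$ and $\alpha_i\le e^g\alpha_j$. Hence, if no arc enters a set $U$ and no arc leaves a set $U'$,
\begin{equation}\label{cut}
\begin{aligned}
\sum_{n\in U}\beta_nf_n&\ge\sum_{i\to j\text{ leaving }U}\varphi\,\beta_i,\\
-\sum_{n\in U'}\alpha_nf_n&\ge\sum_{i\to j\text{ entering }U'}\varphi\,\alpha_i .
\end{aligned}
\end{equation}

Take for $U$ and $U'$ the sets where $\delta$ is largest and smallest. By (\ref{cut}), $f_n\ge0$ somewhere on $U$ and $f_n\le0$ somewhere on $U'$. Then (\ref{diff}) and (\ref{lip}) give $W\|\delta\|\le D+w\Xi\|\delta\|$. It follows that
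\begin{equation}\label{small}
\|\delta\|\le2D/W\le\epsilon/2,\qquad\|f\|\le4D .
\end{equation}
Inequality (\ref{arc}) adds up along directed paths. So a directed path from $i$ to $j$ with total label $g$ has $|u_i-u_j-g|\le\epsilon$. In particular, every arc is a step at $u$.

\textit{Part 2: a crossed term leads to a much higher level.} Call a term \textit{crossed} if it is required at $u$ and $u_i-u_j<g<v_i-v_j$. If $\alpha$ and $\beta$ are not compatible, some basic term is crossed. Choose a crossed term with $u_i$ as large as possible. It gives an arc $i\to j$ with flow $2w$ and with $\delta_i>\delta_j$.

Now let $U$ be the set of queues from which $i$ can be reached, and $U'$ the set of queues that can be reached from $j$. They are disjoint, since $\delta$ does not increase along arcs. By (\ref{cut}) and (\ref{small}),
\[
2w\beta_i\le4DN\max_{U}\beta_n,\qquad2w\alpha_i\le4DN\max_{U'}\alpha_n .
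\]
So each of $U$ and $U'$ contains a queue with $u_n\ge u_i+3H-\epsilon$.

Choose $m$ with $u_i+H<mH\le u_i+2H$. Then $u_j<mH$ as well. There are only $N$ queues, so for some $\tau\in\{0,\dots,N\}$ the interval $[\theta_{m,\tau}-\epsilon,\theta_{m,\tau})$ contains no level $u_n$. Write $\theta=\theta_{m,\tau}$, and note that $\theta<u_i+3H-\epsilon$. We obtain a simple directed path
\[
i'\to\cdots\to i\to j\to\cdots\to j'
\]
with $u_{i'},u_{j'}\ge\theta$ and with all inner levels below $\theta-\epsilon$.

Every arc of this path has an end that is an inner vertex. By (S1), a shortcut on it with parameters $m',\tau'$ has $\theta_{m',\tau'}\le\theta-\epsilon$, so both its ends lie below $\theta+\rho$. A basic arc changes the level by less than $\rho$. Hence $u_{i'},u_{j'}\in[\theta,\theta+\rho]$.

\textit{Part 3: the ends $i',j'$ are connected in $\mathcal G_m^\tau(u)$.} A shortcut of index $m$ on the path has $\tau'<\tau$, so its ends are connected in $\mathcal G_m^\tau(u)$ by (S1). Delete these arcs. Each remaining piece has both ends in layer $m$. If the piece has only basic arcs, its ends are $N$-linked.

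Otherwise the piece contains a shortcut of smaller index, whose ends have levels at most $(m-1)H+2\rho=mH-(k+3)\rho$. Seen from either end of the piece, its first $k$ vertices are then joined by basic arcs and lie within $H$ of $mH$. So both ends are heavy. By Lemma \ref{length}, they are $L_m(u)$-linked. In both cases, the ends of the piece coincide or are adjacent in $\mathcal G_m(u)$.

\textit{Part 4: contradiction.} The total label $g'$ of the path has $|g'|\le\rho+\epsilon$, and $\ell(g')\le L_{m+1}(u)\le L^*$ by Lemma \ref{length}. So $(i',j',g',m,\tau)$ is a shortcut, and it is required at $u$. It is crossed, because (\ref{arc}) holds on every arc of the path and is strict on $i\to j$. Since $u_{i'}>u_i$, this contradicts the choice of the crossed term.
\end{IEEEproof}

The function $\Phi$ does not yet satisfy $\Phi(z^+)=\Phi(z)$. We repair this by allowing low queues to have price zero. For a set $S$ of queues, let $z^S$ equal $z$ on $S$ and zero elsewhere. Put $T=12H$ and $b_j=W\sum_{i=1}^je^{T(N-i+1)}$, and define
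\[
F(z)=\max_S\big\{\Phi(z^S)-b_{|S|}\big\}.
\]

\begin{lem}\label{general}
This $F$ is a $D$-potential, and all coordinates on $\mathcal Z_D$ are at most $W(TN+2)=De^{O(\sqrt N)}$.
\end{lem}
\begin{IEEEproof}
Clearly $F$ is convex and non-decreasing. Since $b_j$ increases with $j$, we have $F(z^+)=F(z)$ and $F(0)=\Phi(0)$. For each $z$, choose an optimal $S$ and a maximizer $e^u$ for $\Phi(z^S)$. Then $a(z)=(e^u)^S$ is a subgradient of $F$.

By (\ref{near}), if $n\notin S$ and $z_n\ge0$, the difference $\Phi(z^{S\cup\{n\}})-\Phi(z^S)$ is within a factor $2$ of $W(e^{z_n/W}-1)$. Compare an optimal $S$ with the sets obtained by removing or adding one queue. With $\theta=T(N-|S|)$, we get
\begin{equation}\label{gap}
\frac{z_n}W\ge\theta+T-1\ \ (n\in S),\qquad\frac{z_n}W\le\theta+2\ \ (n\notin S).
\end{equation}
On $\mathcal Z_D$ the empty set is optimal, which gives the stated bound.

Let $\|z-z'\|\le D$, with chosen sets $S$ and $S'$, where $|S|\le|S'|$. Since $D/W\le1/2$, (\ref{gap}) implies $S\subseteq S'$. Let $(u,s)$ and $(v,s')$ be the chosen equilibria for $x=z^S$ and $y=(z')^{S'}$. By (\ref{near}) and (\ref{gap}), both $u$ and $v$ are at least $\theta+T-2$ on $S$ and at most $\theta+3$ off $S$. This leaves a gap of at least $11H$.

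We check that no pair of queues satisfies (\ref{cross}) for $a(z)$ and $a(z')$. If both queues are outside $S$, then $a(z)$ vanishes on them. If exactly one is in $S$, its price exceeds $M$ times the other price in both vectors.

For pairs inside $S$, let $\tilde v$ equal $v$ on $S$ and $u$ elsewhere. Let $\tilde s$ equal $s'$ on terms with both ends in $S$, and $s$ on all other terms. A term with exactly one end in $S$ has the same non-zero sign at $u$, $v$ and $\tilde v$. So $\tilde s$ satisfies the sign conditions at $\tilde v$.

A shortcut contributes to $\xi_n$ only if $mH$ is within $4H$ of the level of $n$. Its ends then lie on the same side of the gap as $n$, and by (S2) its contribution does not depend on the levels on the other side. Thus $\xi(\tilde v,\tilde s)$ equals $\xi(v,s')$ on $S$ and $\xi(u,s)$ off $S$. Hence $(\tilde v,\tilde s)$ is an equilibrium for $(z')^S$, which is within $D$ of $x$. Lemma \ref{nocross} now rules out (\ref{cross}) inside $S$.
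\end{IEEEproof}

\begin{theor}\label{upper}
For every $\mathcal R$ and $B\ge M$, a policy of the form (\ref{policy}) keeps every queue at most $B\exp(O(\sqrt N))$ on every $B$-feasible input.
\end{theor}

This follows from Lemmas \ref{descent} and \ref{general}. Theorems \ref{lower}, \ref{uppergeom} and \ref{upper} together give the dichotomy.

\begin{cor}\label{dich}
Fix $\mathcal R$. Uniformly in $K$ and $B\ge3M$, as $N\to\infty$,
\[
\Omega(N)\le\frac{\Buf(N,B)}B\le O(N\log N)
\]
if $\mathcal R$ is geometric, and otherwise
\[
\frac{\Buf(N,B)}B=\exp\big(\Theta(\sqrt N)\big).
\]
\end{cor}

\subsection{Unknown Buffer Size and Stationary Inputs}
Policy (\ref{policy}) depends on $B$. The usual doubling method removes this dependence.

\begin{cor}\label{ratio}
Let $B^*(t)$ be the least $B$ for which the first $t$ slots are $B$-feasible. One online policy achieves $\|X(t)\|\le B^*(t)\exp(O(\sqrt N))$ on all inputs and for all $t$. If $\mathcal R$ is geometric, the factor improves to $O(N\log N)$. Hence the bounds of Corollary \ref{dich} also hold for the optimal competitive ratio for the maximum queue length.
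\end{cor}
\begin{IEEEproof}
In both constructions $\mathcal Z_D=D\mathcal Z_1$, and $\mathcal Z_1$ is convex and closed downwards. It contains $\one$: use $h(\alpha)\ge D\|\alpha\|_1$ in Lemma \ref{geom}, and (\ref{gap}) in Lemma \ref{general}.

In slot $t$, run (\ref{policy}) with the least $B_t\in\{M,2M,4M,\dots\}$ that is at least $B^*(t-1)$. Consider a phase in which $B_t=B$, and suppose that it starts with $X\in\mathcal Z_{3B}$. For a slot $t$ of the phase, take a schedule that is $B$-feasible through slot $t-1$ and extend it arbitrarily. Lemma \ref{descent} gives $X(t)-X^*(t)\in\mathcal Z_{3B}$. Also $X^*(t)\le B\one+A(t)\le(B+B_{t+1})\one$. Hence
\[
X(t)\in\mathcal Z_{4B+B_{t+1}}\subseteq\mathcal Z_{5B_{t+1}} .
\]
If the phase ends at $t$, then $4B+B_{t+1}\le3B_{t+1}$, so the next phase starts as supposed. Finally, $B_{t+1}\le2MB^*(t)$ once any packet has arrived.
\end{IEEEproof}

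For lossless operation, stationarity and knowledge of the statistics do not remove the lower bound.

\begin{cor}
Let $\mathcal R$ be non-geometric, $B\ge3M$ an integer, and $N$ large. There is a stationary ergodic input process, with arrival rate vector inside the stability region, whose sample paths are all $B$-feasible and on which every online policy almost surely builds a queue of length $B\exp(\Omega(\sqrt N))$.
\end{cor}
\begin{IEEEproof}
Define a Markov chain on $\{0,\dots,B\}^N$. In each state, choose uniformly among the triples of channel state, allocation and arrival vector that keep (\ref{evol}) in this set. The chain is irreducible and aperiodic. Run it in steady state and reveal only the channels and arrivals. By monotonicity of (\ref{evol}), every sample path is $B$-feasible from empty queues. Each queue has a positive arrival rate and a positive rate of unused service, so the arrival rate vector is interior.

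Let $Q<\Buf(N,B)$. By K\"onig's lemma, there is $t_0$ such that every deterministic policy exceeds $Q$ on some $B$-feasible input of length $t_0$. Non-empty initial queues cannot help the policy. From every state of the chain, one fixed block of $NB$ slots leads to the zero state, after which any $B$-feasible input can follow. So, given any past and any random seed of the policy, the next $NB+t_0$ slots produce a queue above $Q$ with probability bounded away from zero. This therefore happens almost surely, and Theorem \ref{lower} completes the proof.
\end{IEEEproof}

\section{Conclusions}\label{conc}
The products of rates that describe the facets of the MQMS stability region also govern the cost of scheduling online. For a fixed finite set of integer rates, lossless operation without extra capacity multiplies the clairvoyant buffer by a factor that is nearly linear in $N$ if the rates lie in a geometric progression, and by $\exp(\Theta(\sqrt N))$ otherwise.

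These results concern the worst-case maximum queue length. They do not give a lower bound on the mean delay under independent inputs. We have not closed the factor $\log N$ in the geometric case, and we make no claim that the weights in (\ref{policy}) can be computed efficiently.

\end{document}
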